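\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\Qerr}{\mathcal{Q}}
\newcommand{\inprod}[2]{\langle #1,\, #2\rangle}
\newcommand{\snorm}[1]{\|#1\|_\star}

\title{\bf A Short Proof of the Mixing Time Bound\\ for the Third-Order Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mou, Ma, Wainwright, Bartlett and Jordan showed that a discretized third-order Langevin diffusion samples from a strongly log-concave, ridge-separable density on $\real^d$ to Wasserstein accuracy $\varepsilon$ in $\widetilde O(d^{1/4}/\varepsilon^{1/2})$ steps, with no smoothness beyond a Lipschitz gradient. We give a short proof of this theorem for the same algorithm, parameters and stepsize, and for every condition number $\kappa$. The proof differentiates one explicit sum of squares and applies the variation-of-constants formula once. It needs no eigenvalue computation and no moment bound for the iterates. It also covers the black-box version of the algorithm, and it shows that constant friction reduces the factor $\kappa^{19/4}$ in the leading term to $\kappa^{3/2}$.
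\end{abstract}

\section{Introduction}

Many algorithms for sampling from a density $p^*(\theta)\propto\exp(-U(\theta))$ on $\real^d$ are discretizations of a diffusion that leaves $p^*$ invariant. When $U$ is strongly convex with a Lipschitz gradient, the diffusion converges at a dimension-free rate, and the cost of sampling is governed by the discretization error. Non-asymptotic bounds of this kind are known for the first-order Langevin diffusion~\cite{Dal17,DK19,DM19,PW26} and for the second-order one~\cite{CCBJ18,DRD20}. For the latter, the randomized midpoint method reaches accuracy $\varepsilon$ in $\widetilde O(d^{1/3}/\varepsilon^{2/3})$ steps~\cite{SL19}.

Mou et al.~\cite{MMWBJ} obtained the rate $\widetilde O(d^{1/4}/\varepsilon^{1/2})$ by passing to a third-order diffusion. Their algorithm integrates $\nabla U$ along a line segment at each step. This can be done in closed form for ridge-separable potentials
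\begin{align}
\label{eq:ridge}
U(\theta)=\sum_{i=1}^n u_i(a_i^\rT\theta),
\end{align}
where the $u_i$ are univariate functions and $a_i\in\real^d$. Their proof has two laborious parts. Contraction of the diffusion is certified by a matrix whose entries are rational functions of the condition number $\kappa$, and the required eigenvalue bounds reduce to polynomial inequalities in $1/\kappa$ of degree up to $25$. The discretization error is then estimated along the numerical trajectory, which calls for moment bounds on the interpolating processes and, in the black-box case, for high moments of the iterates.

Later work has extended the theory, but as far as we know it has not reproved this theorem. Monmarch\'e~\cite{Mon23} proved contraction in continuous time for a general class of such diffusions with sufficiently large friction. Dang et al.~\cite{DGIYZ25} and Mahajan et al.~\cite{MZLL25} analyze other schemes, of arbitrary order, under assumptions on higher derivatives and without an explicit power of $\kappa$. Wang, Wang and Wu~\cite{WWW26} obtain explicit rates for the third-order diffusion and four splitting schemes. Their friction condition admits the parameters of~\cite{MMWBJ} when $\kappa\ge 8$, and their second-order error bounds assume a Lipschitz Hessian.

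In this paper we shorten both parts of the proof. First, in suitable units, contraction holds for all $\kappa\ge1$ in the norm given by
\begin{align*}
|y+2p+r|^2+|p+r|^2+3|p|^2+|r|^2+8\kappa^{-3}|y|^2,
\end{align*}
and the only polynomial inequality needed to verify it is $\kappa^{-1}(1-\kappa^{-1})\le 1/4$. Second, the three stages of the algorithm collapse into the diffusion itself with a modified force. The difference between the algorithm and the stationary diffusion therefore solves a linear ordinary differential equation with two forcing terms. One is absorbed by the contraction. The other involves only the stationary process, whose moments are known.

Several of the ideas are borrowed. The synchronous coupling with the stationary diffusion is that of~\cite{MMWBJ}. Measuring the local error at stationarity is standard for lower-order schemes~\cite{DK19,DM19}, and was made into a general method by Sanz-Serna and Zygalakis~\cite{SSZ21}. The combination $y+2p+r$ is conserved by the force-free flow. Building a metric around such a quantity is familiar from the second-order case~\cite{CCBJ18}, and it is done explicitly for third-order schemes in~\cite[Lemma~2.2]{WWW26}; the square of this combination is also the leading part of the matrix in~\cite{MMWBJ} for large $\kappa$. Our contributions are the particular norm above, whose last term handles small $\kappa$, and the pathwise treatment of the algorithm.

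Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:main} states the algorithm and the two theorems. They are proved in Section~\ref{sec:proofs}, using a one-step estimate established in Appendix~\ref{app:onestep}. Section~\ref{sec:discussion} records the improvement in $\kappa$. Appendix~\ref{app:log}, which is not used in the proofs, shows that the logarithmic factors printed in~\cite{MMWBJ} need a correction.

\section{Background and problem formulation}
\label{sec:background}

We first describe the target distributions and then the diffusion. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|Z\|_{L^2}:=(\E|Z|^2)^{1/2}$.

\subsection{The sampling problem}

\begin{assumption}[Strong convexity and smoothness]
\label{ass:convex}
The potential $U$ is $(m,L)$-convex-smooth for some $0<m\le L$. That is, it is differentiable and
\begin{align*}
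\frac m2|\theta'-\theta|^2\le U(\theta')-U(\theta)-\inprod{\nabla U(\theta)}{\theta'-\theta}\le\frac L2|\theta'-\theta|^2
\qquad\text{for all }\theta,\theta'\in\real^d.
\end{align*}
\end{assumption}

We use this assumption in its mean-value form: for any $(m,L)$-convex-smooth function $U$ and any points $\theta,\theta'$,
\begin{align}
\label{eq:mvt}
\nabla U(\theta')-\nabla U(\theta)=H(\theta'-\theta)\quad\text{for some symmetric $H$ with } mI\preceq H\preceq LI.
\end{align}
For $U\in C^2$, take $H$ to be the average of the Hessian over the segment. In general, mollify $U$ and take a limit point of the resulting matrices.

Let $\kappa:=L/m$, let $\theta^*$ be the minimizer of $U$, and let $\pi^*$ be the probability measure with density $p^*$. If the $k$-th iterate $\theta^{(k)}$ of an algorithm has law $\pi^{(k)}$, its mixing time is
\begin{align*}
\Tmix(\varepsilon):=\min\{k\ge0:\ \Wass(\pi^{(k)},\pi^*)\le\varepsilon\}.
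\end{align*}
Here $\Wass(\pi,\pi')$ is the infimum of $\|X-X'\|_{L^2}$ over all couplings of $X\sim\pi$ and $X'\sim\pi'$.

\subsection{Third-order Langevin dynamics}

Given parameters $\gamma,\xi>0$ and a standard Brownian motion $B$ in $\real^d$, the dynamics of~\cite{MMWBJ} are
\begin{align}
\label{eq:sde}
\begin{cases}
\rd\theta_t=p_t\,\rd t,\\
\rd p_t=\big(-\tfrac1L\nabla U(\theta_t)+\gamma r_t\big)\,\rd t,\\
\rd r_t=(-\gamma p_t-\xi r_t)\,\rd t+\sqrt{2\xi/L}\,\rd B_t.
\end{cases}
\end{align}
The drift is Lipschitz, so there is a unique strong solution. The only other fact we quote about~\eqref{eq:sde} is the standard one that $\pi^*\otimes\mathcal N(0,I_{2d}/L)$ is invariant~\cite{MCF15}. It holds because the generator is the sum of a Hamiltonian part in $(\theta,p)$ and an Ornstein--Uhlenbeck part in $(p,r)$, each of which preserves this measure. (See~\cite[Proposition~2.1]{WWW26} for details when $U\in C^2$; the general case follows by mollification.)

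\section{Main results}
\label{sec:main}

We now recall the algorithm of~\cite{MMWBJ} and state the guarantees for its two versions.

\subsection{The discretized algorithm}

Fix a stepsize $\eta>0$ and a probability measure $\nu$ on $[0,1]$, and define the averaged gradient
\begin{align*}
g(\theta,p):=\int\nabla U(\theta+s\eta p)\,\nu(\rd s).
\end{align*}
The algorithm starts at $(\theta^*,0,0)$. From the current iterate $(\tilde\theta_0,\tilde p_0,\tilde r_0)$, it sets $\hat r_0=\tilde r_0$, solves
\begin{align}
\label{eq:alg}
\begin{cases}
\rd\hat r_t=(-\gamma\tilde p_0-\xi\hat r_t)\,\rd t+\sqrt{2\xi/L}\,\rd B_t,\\
\rd\tilde p_t=\big(-\tfrac1L g(\tilde\theta_0,\tilde p_0)+\gamma\hat r_t\big)\,\rd t,\\
\rd\tilde\theta_t=\tilde p_t\,\rd t,\qquad
\rd\tilde r_t=(-\gamma\tilde p_t-\xi\tilde r_t)\,\rd t+\sqrt{2\xi/L}\,\rd B_t
\end{cases}
\end{align}
with fresh Brownian increments, and returns $(\tilde\theta_\eta,\tilde p_\eta,\tilde r_\eta)$. The three lines are the three stages of~\cite[Section~3.4]{MMWBJ}. The equations are linear, so a step amounts to one Gaussian draw, and Algorithm~1 of that paper is this draw written in closed form.\footnote{In the notation of~\cite{MMWBJ}, our $\tilde p$ is $\hat p$, and $\Delta U=\eta g/L$. We refer to the arXiv version, in which the closed-form coefficient $\sigma_{12}$ repeats a factor $1/L$ already present in the covariance. We never need the closed form.} As there, we take $\gamma=\kappa$ and $\xi=2\kappa$ in both theorems. We write $C$ for universal constants, and set
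\begin{align*}
c:=10^{-6},\qquad \Lambda:=\log\Big(2+\frac{\sqrt{d/m}}{\varepsilon}\Big).
\end{align*}

\subsection{Guarantees for ridge-separable potentials}

When $\nu$ is Lebesgue measure and $U$ has the form~\eqref{eq:ridge}, the averaged gradient is explicit:
\begin{align*}
g(\theta,p)=\sum_{i=1}^n\frac{u_i(a_i^\rT\theta+\eta a_i^\rT p)-u_i(a_i^\rT\theta)}{\eta\, a_i^\rT p}\,a_i,
\end{align*}
where the quotient means $u_i'(a_i^\rT\theta)$ if $a_i^\rT p=0$. Ridge separability plays no other role.

\begin{theorem}[{cf.~\cite[Theorem~1]{MMWBJ}}]
\label{thm:ridge}
Let $U$ satisfy Assumption~\ref{ass:convex}, let $\nu$ be Lebesgue measure, and let $\varepsilon>0$. For every stepsize
$\eta\le\eta_1:=c\,\kappa^{-11/4}(L/d)^{1/4}\varepsilon^{1/2}$,
we have $\Tmix(\varepsilon)\le C\kappa^2\Lambda/\eta$. In particular, for $\eta=\eta_1$,
\begin{align*}
\Tmix(\varepsilon)\le C\,\kappa^{19/4}\,(d/L)^{1/4}\,\varepsilon^{-1/2}\,\Lambda .
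\end{align*}
\end{theorem}

The statement in~\cite{MMWBJ} takes $\varepsilon<1$ and writes the logarithm as $\log(d\kappa/\varepsilon)$, suppressing a dependence on $L$ that is present in the last display of its proof. For $L\ge1$ and $\varepsilon<1$ we have $\Lambda\le\log(3d\kappa/\varepsilon)$. For small $L$ the dependence cannot be removed, as Appendix~\ref{app:log} shows.

\subsection{Guarantees with a gradient oracle}

If only values of $\nabla U$ are available, the algorithm integrates the Lagrange interpolant of $s\mapsto\nabla U(\theta+s\eta p)$ at the Chebyshev nodes $s_i=(1+\cos\varphi_i)/2$, where $\varphi_i=(2i-1)\pi/(2\alpha)$ and $i=1,\dots,\alpha$. This is Fej\'er's first quadrature rule~\cite{Fej33}, given by
\begin{align}
\label{eq:fejer}
\nu=\sum_{i=1}^\alpha w_i\delta_{s_i},\qquad
w_i=\frac1\alpha\Big(1-2\sum_{j=1}^{\lfloor\alpha/2\rfloor}\frac{\cos 2j\varphi_i}{4j^2-1}\Big).
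\end{align}
The rule is exact on polynomials of degree less than $\alpha$, and its weights are positive because $\sum_{j\ge1}2/(4j^2-1)=1$. Hence $\nu$ is a probability measure.

\begin{assumption}[High-order smoothness]
\label{ass:high}
For some integer $\alpha\ge2$ and some $L_\alpha>0$, the potential $U$ is $\alpha$ times differentiable, and $|\nabla^\alpha U(\theta)[v_1,\dots,v_{\alpha-1}]|\le L_\alpha^{\alpha-1}$ for all $\theta$ and all unit vectors $v_1,\dots,v_{\alpha-1}$.
\end{assumption}

\begin{theorem}[{cf.~\cite[Theorem~2]{MMWBJ}}]
\label{thm:oracle}
Let $U$ satisfy Assumptions~\ref{ass:convex} and~\ref{ass:high}, let $\nu$ be given by~\eqref{eq:fejer}, and let $\varepsilon>0$. Set $\eta_2:=c\,L_\alpha^{-1}(L/d)^{1/2}(m\varepsilon)^{1/(\alpha-1)}$. For every stepsize $\eta\le\min\{\eta_1,\eta_2\}$, we have $\Tmix(\varepsilon)\le C\kappa^2\Lambda/\eta$. In particular, for $\eta=\min\{\eta_1,\eta_2\}$,
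\begin{align*}
\Tmix(\varepsilon)\le C\max\Big\{\kappa^{19/4}(d/L)^{1/4}\varepsilon^{-1/2},\ \
L_\alpha\kappa^2(d/L)^{1/2}(m\varepsilon)^{-1/(\alpha-1)}\Big\}\,\Lambda .
\end{align*}
\end{theorem}

The statement in~\cite{MMWBJ} has $\kappa^{-4}$ in place of $m^{1/(\alpha-1)}$. Its proof discards a factor $L^{-2}$ in front of the interpolation error, which presumes $L\ge1$. In that case $m^{1/(\alpha-1)}\ge\kappa^{-1}$, so our range of stepsizes contains theirs; we make no claim about their stepsize when $L<1$. We have also corrected a misprinted sign in the exponent of $\varepsilon$ in $\eta_1$, and restored the logarithm, which is necessary by Appendix~\ref{app:log}.

\section{Proofs}
\label{sec:proofs}

After a change of units in Section~\ref{sec:units}, we prove contraction in Section~\ref{sec:cont} and deduce the theorems in Section~\ref{sec:disc}. Up to the error bound~\eqref{eq:master}, we assume only that $\xi=2\gamma$ and $\gamma\ge\min\{\kappa,4\}$.

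\subsection{A change of units}
\label{sec:units}

Set $y=\gamma\sqrt L\,(\theta-\theta^*)$ and $V(y)=U(\theta)$. Multiply $p$ and $r$ by $\sqrt L$ and time by $\gamma$, keeping their names. The stepsize becomes $h:=\gamma\eta$, and the diffusion $x_t=(y_t,p_t,r_t)$ becomes
\begin{align}
\label{eq:sde2}
\dot y_t=p_t,\qquad \dot p_t=-\nabla V(y_t)+r_t,\qquad \rd r_t=(-p_t-2r_t)\,\rd t+2\,\rd B_t.
\end{align}
The algorithm becomes~\eqref{eq:alg} with $(L,\gamma,\xi,\eta)$ replaced by $(1,1,2,h)$, and with $g$ replaced by
\begin{align*}
G(y,p):=\int\nabla V(y+shp)\,\nu(\rd s).
\end{align*}
The potential $V$ is minimized at $0$ and is $(\mu,\ell)$-convex-smooth, where $\ell:=\gamma^{-2}$ and $\mu:=\ell/\kappa$. Since $\kappa^{-1}(1-\kappa^{-1})\le1/4$, our assumption on $\gamma$ gives
\begin{align}
\label{eq:sector}
\mu\le\ell\le1\qquad\text{and}\qquad\sqrt\ell\,\Big(1-\frac\mu\ell\Big)=\frac1\gamma\Big(1-\frac1\kappa\Big)\le\frac14 .
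\end{align}
At stationarity, $p$ and $r$ are standard Gaussian, and integration by parts gives $\E\inprod{y}{\nabla V(y)}=d$. By~\eqref{eq:mvt}, both $\mu|y|^2$ and $|\nabla V(y)|^2$ are at most $\inprod{y}{\nabla V(y)}$. Hence
\begin{align}
\label{eq:moments}
\E|p|^2=\E|r|^2=d,\qquad \E|\nabla V(y)|^2\le d,\qquad \E|y|^2\le d/\mu .
\end{align}

\subsection{Contraction in continuous time}
\label{sec:cont}

For $x=(y,p,r)$ and a $d\times d$ matrix $H$, let $A_Hx:=(p,\,-Hy+r,\,-p-2r)$ be the linearized drift of~\eqref{eq:sde2}, and define
\begin{align*}
\snorm{x}^2:=|y+2p+r|^2+|p+r|^2+3|p|^2+|r|^2+8\mu|y|^2 .
\end{align*}
The Cauchy--Schwarz inequality gives $\snorm x^2\le14|x|^2$. Applied to $y=(y+2p+r)-(p+r)-p$, it also gives $|x|^2\le3\snorm x^2$. Thus
\begin{align}
\label{eq:equiv}
\tfrac12|x|\le\snorm x\le4|x| .
\end{align}

\begin{proposition}
\label{prop:cont}
If $H$ is symmetric and $\mu I\preceq H\preceq\ell I$, then $\snorm{e^{tA_H}x}\le e^{-\mu t/200}\snorm x$ for all $x\in\real^{3d}$ and $t\ge0$.
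\end{proposition}

\begin{proof}
Write $f:=Hy$ and $u:=\inprod fy^{1/2}$. Along a solution of $\dot x=A_Hx$, the derivative of $y+2p+r$ is $-2f$, and that of $p+r$ is $-(f+p+r)$. Therefore
\begin{align*}
-\frac12\frac{\rd}{\rd t}\snorm x^2
&=2\inprod f{y+2p+r}+\inprod{f+p+r}{p+r}+3\inprod{f-r}p+\inprod{p+2r}r-8\mu\inprod yp\\
&=2u^2+|p|^2+3|r|^2+8\inprod{f-\mu y}p+3\inprod fr .
\end{align*}
By~\eqref{eq:sector}, every $\lambda\in[\mu,\ell]$ satisfies $\lambda^2\le\lambda$ and $(\lambda-\mu)^2\le\lambda\ell(1-\mu/\ell)^2\le\lambda/16$. Hence $|f|\le u$ and $|f-\mu y|\le u/4$. The two cross terms are thus bounded in absolute value by
\begin{align*}
2u|p|\le\tfrac{12}{11}u^2+\tfrac{11}{12}|p|^2
\qquad\text{and}\qquad
3u|r|\le\tfrac9{11}u^2+\tfrac{11}4|r|^2 .
\end{align*}
Using $u^2\ge\mu|y|^2$ and~\eqref{eq:equiv}, we conclude that
\begin{align*}
-\frac12\frac{\rd}{\rd t}\snorm x^2\ge\frac{u^2+|p|^2+|r|^2}{12}\ge\frac\mu{12}|x|^2\ge\frac\mu{200}\snorm x^2,
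\end{align*}
and the claim follows by integration.
\end{proof}

\subsection{Proofs of the discrete-time results}
\label{sec:disc}

Both theorems follow from a single error bound, which we derive first.

\subsubsection{The coupling and a key estimate}

Let $x_t$ be the stationary solution of~\eqref{eq:sde2}, and let $\tilde x_{kh}$ be the $k$-th rescaled iterate. We drive the step from $\tilde x_{kh}$ to $\tilde x_{(k+1)h}$ by the Brownian increments that drive $x_t$ on $[kh,(k+1)h]$, and set
\begin{align*}
E_k:=\big(\E\snorm{\tilde x_{kh}-x_{kh}}^2\big)^{1/2}.
\end{align*}
The choice of $\nu$ enters only through the quadrature error at stationarity. In the original units, this is
\begin{align*}
\Qerr:=\Big\|g(\theta,p)-\int_0^1\nabla U(\theta+s\eta p)\,\rd s\Big\|_{L^2},
\qquad(\theta,p)\sim\pi^*\otimes\mathcal N(0,I_d/L).
\end{align*}

\begin{proposition}
\label{prop:onestep}
If $h(h+\ell)\le10^{-5}\mu$, then for every $k\ge0$,
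\begin{align*}
E_{k+1}\le\Big(1-\frac{\mu h}{500}\Big)E_k+70\,h^3\sqrt d+\frac{4h\Qerr}{\gamma\sqrt L}.
\end{align*}
\end{proposition}

\noindent The proof is given in Appendix~\ref{app:onestep}. In the original units, the hypothesis reads
\begin{align}
\label{eq:stable}
\kappa\gamma^4\eta^2+\kappa\gamma\eta\le10^{-5}.
\end{align}
Since $\tilde x_0=0$, the bounds~\eqref{eq:moments} and~\eqref{eq:equiv} give $E_0\le7\sqrt{d/\mu}$. They also give $\Wass(\pi^{(N)},\pi^*)\le2E_N/(\gamma\sqrt L)$. Summing the geometric series in Proposition~\ref{prop:onestep} and using $\mu\gamma^2L=m$, we find that under~\eqref{eq:stable},
\begin{align}
\label{eq:master}
\Wass(\pi^{(N)},\pi^*)\le14\sqrt{\frac dm}\,\exp\Big(-\frac{N\eta}{500\kappa\gamma}\Big)
+7\cdot10^4\Big(\kappa\gamma^3\eta^2\sqrt{\frac dL}+\frac\Qerr m\Big).
\end{align}
Starting from $(\theta_0,0,0)$ instead only adds $8|\theta_0-\theta^*|$ to the coefficient of the exponential.

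\subsubsection{Proof of Theorem~\ref{thm:ridge}}
\label{sec:proof1}

Here $\gamma=\kappa$ and $\Qerr=0$. For later use, we assume only that $\Qerr\le c\,m\varepsilon$.

By~\eqref{eq:moments}, we have $\Wass(\pi^{(0)},\pi^*)\le\sqrt{d/m}$, so $\Tmix(\varepsilon)=0$ if $\varepsilon\ge\sqrt{d/m}$. Otherwise $\eta\le\eta_1\le c\,\kappa^{-5/2}$, and~\eqref{eq:stable} holds. Since $\kappa^4\eta_1^2\sqrt{d/L}\le c^2\varepsilon$, the second term in~\eqref{eq:master} is at most $7\cdot10^4(c^2+c)\,\varepsilon\le\varepsilon/2$. The first term is at most $\varepsilon/2$ for
\begin{align*}
N=\Big\lceil\frac{500\kappa^2}\eta\log\frac{28\sqrt{d/m}}\varepsilon\Big\rceil\le\frac{C\kappa^2\Lambda}\eta .
\end{align*}
This proves the theorem.\qed

\subsubsection{Proof of Theorem~\ref{thm:oracle}}

By Section~\ref{sec:proof1}, it suffices to show that $\Qerr\le c\,m\varepsilon$. Let $q:=\alpha-1$. By Assumption~\ref{ass:high}, the function $s\mapsto\nabla U(\theta+s\eta p)$ differs on $[0,1]$ from its Taylor polynomial of degree $q-1$ at $s=1/2$ by at most $(L_\alpha\eta|p|)^q/(2^qq!)$. The probability measures $\nu$ and $\rd s$ give this polynomial the same integral, so the quadrature error is at most twice that bound. For $p\sim\mathcal N(0,I_d/L)$,
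\begin{align*}
\E|p|^{2q}=L^{-q}\,d(d+2)\cdots(d+2q-2)\le2^{q-1}q!\,(d/L)^q .
\end{align*}
Hence $\Qerr\le(L_\alpha\eta\sqrt{d/L})^q$, which is at most $c^qm\varepsilon$ when $\eta\le\eta_2$.\qed

\section{Discussion}
\label{sec:discussion}

The proof locates the source of the exponent $1/4$. Because the noise does not enter the equation for $p$, the stationary position stays within $h^2\sqrt d$ of a straight line, in $L^2$, during a step. A Lipschitz gradient turns this into an error of the same order in the force, and $h^2\sqrt d\approx\varepsilon$ determines the stepsize.

It also shows that the large power of $\kappa$ comes mostly from the choice $\gamma=\kappa$. The bound~\eqref{eq:master} holds equally for $\gamma=4$ and $\xi=8$. With exact line integrals and $\eta=c\min\{\kappa^{-1},\,\kappa^{-1/2}(L/d)^{1/4}\varepsilon^{1/2}\}$, condition~\eqref{eq:stable} holds and the second term in~\eqref{eq:master} is at most $\varepsilon/2$. Consequently, under Assumption~\ref{ass:convex} alone,
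\begin{align*}
\Tmix(\varepsilon)\le C\big(\kappa^2+\kappa^{3/2}(d/L)^{1/4}\varepsilon^{-1/2}\big)\Lambda .
\end{align*}
We have not tried to optimize the term $\kappa^2$ or the numerical constants.

\appendix

\section{Proof of Proposition~\ref{prop:onestep}}
\label{app:onestep}

Shift time so that the step occupies $[0,h]$, and note that the hypothesis implies $h\le1/12$. The first two parts of the proof concern a fixed sample path. Expectations are taken only in the third.

\subsection{A decomposition into two terms}

For a path $v$, let $(Kv)_t:=\int_0^te^{-2(t-s)}(v_s-v_0)\,\rd s$. The noise cancels in $\hat r_t-\tilde r_t$, whose derivative is $(\tilde p_t-\tilde p_0)-2(\hat r_t-\tilde r_t)$. Hence $\hat r=\tilde r+K\tilde p$. So $\tilde x=(\tilde y,\tilde p,\tilde r)$ solves~\eqref{eq:sde2} with only the middle equation changed, to
\begin{align*}
\dot{\tilde p}_t=-G(\tilde y_0,\tilde p_0)+\tilde r_t+(K\tilde p)_t .
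\end{align*}

Let $z=(z^y,z^p,z^r):=\tilde x-x$. The map $G(\cdot,p_0)$ is the gradient of $\int V(\cdot+shp_0)\,\nu(\rd s)$, which is $(\mu,\ell)$-convex-smooth. By~\eqref{eq:mvt}, we can write $G(\tilde y_0,p_0)-G(y_0,p_0)=Hz_0^y$ with $H$ symmetric and $\mu I\preceq H\preceq\ell I$. Subtracting the equations for $x$ from those for $\tilde x$ gives
\begin{align}
\label{eq:ode}
\dot z_t=A_Hz_t+(0,\,\rho_t+\sigma_t,\,0),
\end{align}
where
\begin{align*}
\rho_t&:=H(z_t^y-z_0^y)+G(\tilde y_0,p_0)-G(\tilde y_0,\tilde p_0)+(Kz^p)_t,\\
\sigma_t&:=\nabla V(y_t)-G(y_0,p_0)+(Kp)_t .
\end{align*}
The matrix $H$ is constant during the step, and $\sigma$ involves only the stationary process.

\subsection{Absorbing the first term}

Let $\omega:=h|z_0|+\max_{t\le h}|z_t-z_0|$ and $D:=\int_0^h|\sigma_t|\,\rd t$. Since $G$ is $\ell h$-Lipschitz in its second argument,
\begin{align*}
|\rho_t|\le(\ell+h)\,\omega\le2\omega .
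\end{align*}
As $\|A_H\|\le4$, equation~\eqref{eq:ode} gives $|\dot z_t|\le4|z_0|+6\omega+|\sigma_t|$. Integrating, we get $\omega\le5h|z_0|+6h\omega+D$, and so $\omega\le10h|z_0|+2D$.

By variation of constants,
\begin{align*}
z_h=e^{hA_H}z_0+\int_0^he^{(h-t)A_H}(0,\,\rho_t+\sigma_t,\,0)\,\rd t .
\end{align*}
For $0\le s\le h$ we have $\|e^{sA_H}-I\|\le e^{4h}-1\le5h\le1$. Therefore
\begin{align*}
|z_h-e^{hA_H}z_0|
&\le2h(\ell+h)\,\omega+\Big|\int_0^h\sigma_t\,\rd t\Big|+5hD\\
&\le20h^2(\ell+h)|z_0|+\Big|\int_0^h\sigma_t\,\rd t\Big|+13hD .
\end{align*}
Now apply Proposition~\ref{prop:cont} and~\eqref{eq:equiv}. Since $e^{-\mu h/200}\le1-\mu h/250$, and $160h^2(\ell+h)\le\mu h/500$ by hypothesis, we obtain
\begin{align}
\label{eq:pathwise}
\snorm{z_h}\le\Big(1-\frac{\mu h}{500}\Big)\snorm{z_0}+4\Big|\int_0^h\sigma_t\,\rd t\Big|+52hD .
\end{align}
The matrix $H$ no longer appears, so it need not be chosen measurably.

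\subsection{Bounding the second term}

Let $J:=\int_0^h|p_s-p_0|\,\rd s$. By stationarity and~\eqref{eq:moments}, we have $\|\dot p_t\|_{L^2}\le2\sqrt d$ for all $t$, and hence $\|J\|_{L^2}\le h^2\sqrt d$. Both $|y_t-y_0-tp_0|$ and $|(Kp)_t|$ are at most $J$. Since $\nabla V$ is $1$-Lipschitz, $\sigma_t$ is within $2J$ of
\begin{align*}
\bar\sigma_t:=\nabla V(y_0+tp_0)-G(y_0,p_0).
\end{align*}
The vector $G(y_0,p_0)$ is an average of gradients along the segment from $y_0$ to $y_0+hp_0$, so $|\bar\sigma_t|\le h|p_0|$. Moreover, $h^{-1}\int_0^h\bar\sigma_t\,\rd t$ is, up to sign, the rescaled quadrature error, whose $L^2$ norm is $\Qerr/(\gamma\sqrt L)$. It follows that
\begin{align*}
\Big\|\int_0^h\sigma_t\,\rd t\Big\|_{L^2}\le\frac{h\Qerr}{\gamma\sqrt L}+2h^3\sqrt d
\qquad\text{and}\qquad
\|D\|_{L^2}\le(h^2+2h^3)\sqrt d .
\end{align*}
Taking $L^2$ norms in~\eqref{eq:pathwise} and using $8+52(1+2h)\le70$ proves the proposition.\qed

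\section{The logarithmic factor}
\label{app:log}

Take $d=1$ and $U(\theta)=L\theta^2/2$, so that $\kappa=\gamma=1$ and $h=\eta$. Let $A$ be the matrix $A_H$ with $H=1$. For either choice of $\nu$, a rescaled step multiplies the state by $I+hA+O(h^2)$ and adds independent centered Gaussian noise of covariance $-h(A+A^\rT)+O(h^2)$. For fixed $T$ and $t=kh\le T$, the $k$-th iterate is therefore centered Gaussian with covariance
\begin{align*}
I-e^{tA}e^{tA^\rT}+O_T(h),
\end{align*}
whereas the stationary covariance is $I$. Since $e^{tA}$ is invertible, there is $c_T>0$ such that $\sqrt L\,\Wass(\pi^{(k)},\pi^*)\ge c_T$ for all $k\le T/\eta$, once $\eta$ is small enough. Hence $\eta\,\Tmix(\varepsilon)\to\infty$ whenever $\eta\to0$ and $\varepsilon\sqrt L\to0$.

Read literally, Theorem~1 of~\cite{MMWBJ} would keep $\eta\,\Tmix(\varepsilon)$ bounded for $\varepsilon=1/2$ and $L\to0$. Theorem~2 of that paper would do so for $\alpha=2$, $L=L_2=1$ and $\varepsilon\to0$. The first statement thus needs a logarithm that depends on $L$, and the second cannot omit its logarithm.

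\end{document}
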